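# STAC: Signed Two-Cluster Authorized Coding for LLM Unlearning via Minimax Noise Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

A server can delegate unlearning by sending $m$ noisy copies of a confidential checkpoint to executors, at most $t$ of whom collude. The DARC protocol cancels the first-order effect of this noise. At a fixed Rényi privacy level, its best error bound is $\Gamma B+\eta$. Here $B$ is the curvature cost of one Gaussian release, $\eta$ bounds each executor's optimizer error, and $\Gamma=t(m-1)/(m-t)$ lies between $t$ and $t^2$. We introduce STAC, a Gaussian code with signed decoding weights. With the same executors, privacy and smoothness, it has error $O(B+\eta+\sqrt{\Gamma B\eta})$. In high dimension this rate is optimal for every $m$, $t$ and $\eta$, even among non-Gaussian, adaptive protocols with nonlinear decoders. We also find the leading constant in three regimes: exact replies with $t\ge2$, the threshold $t=m-1$, and large coalitions with $t\ge3m/4$. With exact replies the optimal error is $(1-o(1))B$, so the factor $\Gamma$ disappears.

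## 1 Introduction

Unlearning needs both a model and the records to be forgotten, and these may belong to different parties. In DARC (Anonymous, 2026), the model holder perturbs its checkpoint $\theta$ with zero-sum Gaussian noise and gives one copy to each of $m$ executors. Each executor evaluates an update map $F$ that depends on data the server cannot see. The server averages the replies to estimate $F(\theta)$.

Theorems 1 and 2 of that paper give the privacy and the error of this protocol. Its Proposition 4 optimizes the copy scales. Together they bound the expected error by

$$\Gamma B+\eta,\qquad \Gamma=\frac{t(m-1)}{m-t},\qquad B=\frac{L\sigma^2\operatorname{tr}\Sigma}{2}. \tag{1}$$

Here $L$ is the Lipschitz constant of the Jacobian of $F$, and each coalition learns at most as much as it would from one release $\mathcal N(\theta,\sigma^2\Sigma)$. A quadratic $F$ attains (1), so a better analysis of the same code cannot help. Protection against all but one executor multiplies the curvature error by $t^2$.

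We ask *how small the error can be over all ways of encoding the checkpoint and decoding the replies.*

STAC places two clusters of copies on the same side of $\theta$ and extrapolates back to it. Tight clusters reduce the curvature error. They also require large signed weights, which amplify optimizer error. We show that every private protocol faces this tradeoff.

**Contributions.**

1. **A code without the collusion factor.** We compute the exact coalition divergence and a pathwise error bound for STAC. Its curvature factor tends to $1$ as the weights grow, for every $t<m$ (Theorems 1 and 2; Proposition 1).
2. **The minimax error.** We prove matching upper and lower bounds of order $B+\eta+\sqrt{\Gamma B\eta}$, with sharp constants in three regimes (Theorem 3).
3. **The limit of averaging.** No choice of noise lets a weighted average asymptotically beat (1) (Proposition 2).

## 2 Related Work

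**Correlated model copies.** MPU (Wang et al., 2026) uses zero-sum perturbations and inverse-scale aggregation for unlearning. DARC gives the coalition accounting and optimizer analysis on which we build. Its optimality statements concern zero-sum codes with positive scales. Vithana et al. (2024) optimize correlated Gaussian noise for mean estimation, where there is no curvature error.

**Private coded computation.** The closest construction is the layered noise of Cadambe et al. (2023), extended by Hu & Cadambe (2026). Their nodes share one large noise term, and a finite difference along that term is hidden under smaller secret-sharing noise. For a product of two scalars, they obtain a tight tradeoff that does not depend on $t$ when $t<m\le2t$. We take the layering idea from this work. Their converses concern a known product, additive noise and linear decoding. We treat an unknown smooth map and arbitrary protocols, and we determine the cost of inexact replies.

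Soleymani et al. (2020) and Sharma et al. (2026) study privacy and precision for polynomial codes. Martínez Luaña et al. (2024) give private approximate codes for general functions.

**Lower-bound tools.** Wei et al. (2026) prove high-dimensional optimality of Gaussian noise for a single additive release. We need a statement about the affine hulls of all coalitions at once, which we prove by a fingerprinting test in the style of Bun et al. (2014). We also use optimal-recovery duality (Micchelli & Rivlin, 1977), the Zolotarev–Wasserstein inequality of Bołbotowski & Bouchitté (2025), pivotal sampling (Deville & Tillé, 1998) and volume sampling (Deshpande et al., 2006).

## 3 Setting and Threat Model

Fix $1\le t<m$. The server holds $\theta\in\mathbb R^d$ and private coins. It sends a view $X_k\in\mathbb R^d$ to executor $k$ and receives

$$Y_k=F(X_k)+r_k,\qquad \|r_k\|\le\eta .$$

The unknown map $F:\mathbb R^d\to\mathbb R^d$ has a Jacobian that is $L$-Lipschitz in operator norm. Views may depend on earlier replies. The output $\widehat F$ is any measurable function of $\theta$, the coins and the replies.

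We work in canonical coordinates, since DARC's privacy theorem reveals the coordinate keys. The residual $r_k$ is its optimizer defect $R_{T_k}$.

**Coalition privacy.** Fix a public $\Sigma\succ0$. Call $\theta,\theta'$ adjacent if $\|\Sigma^{-1/2}(\theta-\theta')\|\le\Delta$. A protocol is *$\sigma$-private* if, for each fixed $F$ and $r$,

$$D_\lambda\big(X_S(\theta)\,\|\,X_S(\theta')\big)\le\frac{\lambda\Delta^2}{2\sigma^2} \tag{2}$$

for all $|S|\le t$, all adjacent pairs and all $\lambda>1$. This is the guarantee of DARC's Theorem 1, with $\sigma^2=\kappa^2/\Gamma_t(\alpha)$ in its notation.

**Error criterion.** DARC's Theorem 2 bounds the error on each realization of the code, for all $F$ and $r$ at once, and then takes an expectation. The best possible bound of this kind is

$$\mathcal E^*=\inf_{\sigma\text{-private protocols}}\ \sup_\theta\ \mathbb E\,\sup_{F,r}\|\widehat F-F(\theta)\|. \tag{3}$$

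The expectation is over the coins, and is an outer expectation if necessary. Proposition 3 treats maps fixed before the coins are drawn.

## 4 STAC: Two-Cluster Publication and Signed Denoising

### 4.1 Publication code

Split the executors into nonempty groups $P$ and $N$ of sizes $p$ and $q$. Choose $b,c,u_+,u_->0$. Draw $z_0,\dots,z_m$ independently from $\mathcal N(0,\sigma^2\Sigma)$, and let $\bar z_P,\bar z_N$ be the group means. Publish

$$X_k=\begin{cases}\theta+cz_0+\dfrac{pu_+}{1+b}(z_k-\bar z_P),&k\in P,\\[2ex] \theta+\dfrac{1+b}{b}\,cz_0+\dfrac{qu_-}{b}(z_k-\bar z_N),&k\in N.\end{cases} \tag{4}$$

### 4.2 Decoding

The server outputs

$$\widehat F=\sum_kw_kY_k,\qquad w_k=\frac{1+b}{p}\ \ (k\in P),\qquad w_k=-\frac bq\ \ (k\in N).$$

On every realization, $\sum_kw_k=1$ and $\sum_kw_kX_k=\theta$. We call $W=\|w\|_1=1+2b$ the *gain*. As in DARC, there is one round and one training run per executor.

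## 5 Privacy and Optimal Decoding

### 5.1 Privacy of coalitions

For a nonempty $S\ne[m]$ with $i$ members in $P$ and $j$ in $N$, put

$$V_+=\frac{u_+^2p(p-i)}{i},\qquad V_-=\frac{u_-^2q(q-j)}{j},\qquad D=c^2(1+b)^2.$$

If $i=0$ or $j=0$, the corresponding $V$ is infinite and (5) is read as a limit.

**Theorem 1 (Exact divergence of the signed code).** *The views (4) satisfy*

$$D_\lambda\big(X_S(\theta)\|X_S(\theta')\big)=\frac{\lambda\gamma(S)}{2\sigma^2}\|\Sigma^{-1/2}(\theta-\theta')\|^2,$$

$$\gamma(S)=\frac{D+b^2V_++(1+b)^2V_-}{D(V_++V_-)+V_+V_-}\le\frac1{c^2}+\frac1{V_++V_-}. \tag{5}$$

Thus STAC is $\sigma$-private when $\gamma(S)\le1$ for all $|S|\le t$. Data processing extends the guarantee to independent coordinate keys and to anything computed from the views.

### 5.2 Cancellation and residual error

**Theorem 2 (Pathwise error).** *If the Jacobian is $L$-Lipschitz on an open convex set containing $\theta$ and the views, then*

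$$\|\widehat F-F(\theta)\|\le\frac L2\Big(c^2\|z_0\|^2+\sum_k|w_k|\,\|X_k-\theta-cz_0\|^2\Big)+\sum_k|w_k|\,\|r_k\|.$$

*The right side has expectation at most $BH+\eta W$, where*

$$H=\frac{1+b}{b}c^2+\frac{p(p-1)}{1+b}u_+^2+\frac{q(q-1)}{b}u_-^2. \tag{6}$$

**Proposition 1 (Calibration).** *For every $t<m$ and $W>1$, some $\sigma$-private STAC code of gain $W$ has*

$$H\le\left(\sqrt{\frac{W+1}{W-1}}+\sqrt{\frac\Gamma W}\right)^2. \tag{7}$$

### 5.3 The minimax error

Define the effective dimension $d_*=\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}$, and set

$$K=\sqrt t+\frac\Delta\sigma+\sqrt{2\log(3d_*m^t)},\qquad \delta=4\left(\frac{K^2}{d_*}\right)^{1/3}.$$

Then $\delta\to0$ when $d_*\gg t\log m+(\Delta/\sigma)^2$. For example, $\delta<0.02$ when $d_*=10^9$, $m=3$, $t=2$ and $\Delta=\sigma$.

**Theorem 3 (Optimal private recovery).** *For all $1\le t<m$ and $\eta\ge0$, the following hold.*

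*(a) **All parameters.***

$$\frac{1-\delta}{5}\Big(B+\eta+\sqrt{\Gamma B\eta}\Big)\le\mathcal E^*\le4\Big(B+\eta+\sqrt{\Gamma B\eta}\Big).$$

*(b) **Exact replies.** If $\eta=0$ and $t\ge2$, then $(1-\delta)B\le\mathcal E^*\le B$.*

*(c) **Maximal threshold.** If $t=m-1$, then $(1-\delta)\Psi_0\le\mathcal E^*\le\Psi_0$, where*

$$\Psi_0=\min\Big\{t^2B+\eta,\ \inf_{q,b,s}\big[B\,H_t(q,b,s)+(1+2b)\eta\big]\Big\},$$

$$H_t(q,b,s)=\frac1s+\frac{(t-q)^2}{1+b-bs}+\frac{(q-1)^2}{b-(1+b)s}.$$

*The infimum is over $q\in\{1,\dots,t\}$, $b>0$ and $0<s<b/(1+b)$.*

*(d) **Large coalitions.** If $t\ge3m/4$, then, with absolute implied constants,*

$$\big(1-\delta-O(t^{-1/2})\big)\Psi\le\mathcal E^*\le\big(1+O(t^{-1/3})\big)\Psi,$$

$$\Psi=\inf_{W\ge1}\Big[B\big(1+\sqrt{\Gamma/W}\big)^2+\eta W\Big].$$

For $\eta\le\Gamma B$, part (a) improves (1) by a factor of order $\min\{\Gamma,\sqrt{\Gamma B/\eta}\}$. For larger $\eta$, (1) already has the optimal order. The case $\eta=0$ is the one that DARC's Theorem 3 provides for compatible keys in exact arithmetic.

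The lower bound has two steps. Privacy forces the affine hull of every $t$ views to stay about $\sigma\sqrt{\operatorname{tr}\Sigma}$ away from $\theta$. For any such configuration, the curvature factor times the gain is at least $\Gamma/32$.

**Proposition 2 (Averaging cannot improve DARC).** *Suppose a $\sigma$-private protocol chooses its views and weights $w_k\ge0$ before seeing replies, and outputs $\sum_kw_kY_k$. Its error in the sense of (3) is at least $(1-\delta)(\Gamma B+\eta)$.*

**Proposition 3 (Fixed maps).** *Every $\sigma$-private protocol satisfies $\sup_{\theta,F,r}\mathbb E\|\widehat F-F(\theta)\|\ge(1-\delta)(B/2+\eta)$.*

## 6 Analytical Comparison

The table gives error bounds in units of $B$ at equal privacy. DARC uses its optimal, equal scales. The STAC entries for $\eta=0$ are limits as $b\to\infty$. Those for $\eta=B/100$ evaluate Theorem 3(c) at the listed parameters.

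| $(m,t)$ | DARC, $\eta=0$ | STAC, $\eta=0$ | DARC, $\eta=B/100$ | STAC, $\eta=B/100$ | $(q,b,s)$ |
|---|---|---|---|---|---|
| $(3,2)$ | 4 | 1 | 4.01 | 1.79 | $(1,9,5/6)$ |
| $(4,3)$ | 9 | 1 | 9.01 | 2.16 | $(2,24,3/4)$ |
| $(10,9)$ | 81 | 1 | 81.01 | 4.20 | $(5,62,3/5)$ |

For $m=2$, part (c) gives $\Psi_0=B+\eta$, so equal-scale DARC is asymptotically optimal there. We report no training experiments.

## 7 Conclusion

In high dimension, the optimal error of private update recovery is of order $B+\eta+\sqrt{\Gamma B\eta}$. Coalition size affects this rate only through its interaction with reply error. The leading constant outside the regimes of Theorem 3(b)–(d) remains open. So does the optimal dependence on $\eta$ when the map is fixed before the code is drawn.

## A Appendix Roadmap and Scope

Appendix B analyzes the code and proves all upper bounds. Appendix C reduces the lower bounds to a problem about $m$ points, and Appendix D bounds that problem. All statements concern one unlearning round with ideal real-valued noise. The lower bounds are vacuous for $\delta\ge1$, so their proofs assume $\delta<1$.

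## B Analysis of the Signed Code

### B.1 Privacy and pathwise error

*Proof of Theorem 1.* The stacked views have covariance $\sigma^2\Omega_S\otimes\Sigma$ for an $|S|\times|S|$ matrix $\Omega_S$.

Suppose $a^\top\Omega_Sa=0$, and extend $a$ by zero outside $S$. The centered noises force $a$ to be constant on each group. It therefore vanishes on a group with a missing member. The coefficient of $z_0$ then forces it to vanish on the other group. So $\Omega_S\succ0$, and the Gaussian divergence formula applies with

$$\gamma(S)=\mathbf 1^\top\Omega_S^{-1}\mathbf 1=\Big(\min_{\mathbf 1^\top a=1}a^\top\Omega_Sa\Big)^{-1}.$$

By symmetry the minimizer is constant on $S\cap P$ and on $S\cap N$. Write its two totals as $(1+b)a_+$ and $-ba_-$. We must minimize

$$D(a_+-a_-)^2+V_+a_+^2+V_-a_-^2\quad\text{subject to}\quad(1+b)a_+-ba_-=1.$$

Inverting this $2\times2$ form gives the equality in (5). For the inequality, drop $V_+V_-$ from the denominator and use $b^2\le(1+b)^2$. ∎

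*Proof of Theorem 2.* Expand $F$ at $o=\theta+cz_0$, the mean of the views in $P$. The decoder reproduces the affine part exactly, and the remainder at $x$ has norm at most $\frac L2\|x-o\|^2$. The triangle inequality gives the pathwise bound.

In units of $\sigma^2\operatorname{tr}\Sigma$, the $z_0$ terms have expectation $c^2+b(c/b)^2$. In the same units, $\sum_P\|z_k-\bar z_P\|^2$ has expectation $p-1$, and the corresponding sum over $N$ has expectation $q-1$. The cross terms have mean zero. This gives (6). ∎

### B.2 Calibration

*Proof of Proposition 1.* Take $b=(W-1)/2$ and $u_+=u_-=u$. For $i+j\le t$, Cauchy–Schwarz gives

$$V_++V_-=u^2\Big(\frac{p^2}i+\frac{q^2}j-m\Big)\ge\frac{u^2m(m-t)}t=:V.$$

If $q\sim\mathrm{Bin}(m,b/W)$ and $p=m-q$, then

$$\mathbb E\Big[\frac{p(p-1)}{1+b}+\frac{q(q-1)}b\Big]=\frac{m(m-1)}W.$$

Some split attains at most this value. Moving one executor into an empty group does not increase it, so we may take $p,q\ge1$. Then

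$$H\le\frac{W+1}{W-1}c^2+\frac\Gamma WV.$$

By Theorem 1 the code is private when $c^{-2}+V^{-1}=1$. Minimizing under this constraint gives (7). ∎

### B.3 Upper bounds in Theorem 3

**Parts (a) and (b).** If $\eta=0$, let $W\to\infty$ in (7). Otherwise take $W=3+\sqrt{2\Gamma B/\eta}$. Then $H\le4+2\Gamma/W$, so

$$BH+\eta W\le4B+3\eta+2\sqrt{2\Gamma B\eta}.$$

**Part (c).** DARC attains $t^2B+\eta$. Given $(q,b,s)$, put $c^2=b/((1+b)s)$. Choose $u_\pm$ so that

$$V_+\big|_{i=p-1}=\frac{1+b}{1+b-bs},\qquad V_-\big|_{j=q-1}=\frac{b}{b-(1+b)s}.$$

A coalition missing one member of $P$ has $V_-=0$, so $\gamma=1/V_++b^2/D=1$. A coalition missing one member of $N$ has $\gamma=1/V_-+1/c^2=1$. For a singleton group the scale is irrelevant and the corresponding $V$ is infinite, which only lowers $\gamma$. Smaller coalitions are covered by data processing. Since $p-1=t-q$, equation (6) becomes $H=H_t(q,b,s)$.

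**Part (d).** Put $\varepsilon=\Gamma^{-1/3}\le t^{-1/3}$. For $W\le1+\varepsilon$, the bound (1) is within a factor $1+\varepsilon$ of the expression defining $\Psi$. For $W>1+\varepsilon$ we have $W/(W-1)\le2/\varepsilon$, and hence

$$\sqrt{\frac{W+1}{W-1}}\le1+\sqrt{\frac2{W-1}}\le1+2\varepsilon\sqrt{\frac\Gamma W}.$$

So (7) loses at most a factor $(1+2\varepsilon)^2$. ∎

## C From Privacy to Geometry

Fix a $\sigma$-private protocol. Throughout this appendix, $X_k$ denotes its views when all replies are zero. Put

$$\beta=\delta/4,\qquad \tau=\operatorname{tr}\Sigma,\qquad \mu=\Delta/\sigma,\qquad R^2=(1-3\beta)\sigma^2\tau .$$

### C.1 Coalition hulls avoid the checkpoint

**Lemma 1.** *For some $\theta$, with probability at least $1-1/d_*$, the affine hull of every set of at most $t$ views has distance at least $R$ from $\theta$.*

*Proof.* We first record a form of group privacy (cf. Bun & Steinke, 2016). For an event $E$, write $\ell(\mathsf P)=\sqrt{2\log(1/\mathsf P(E))}$. If $D_\lambda(\mathsf P\|\mathsf Q)\le\lambda\mu^2/2$ for all $\lambda>1$, data processing gives

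$$\ell(\mathsf Q)^2\le\lambda\mu^2+\frac{\lambda}{\lambda-1}\ell(\mathsf P)^2.$$

Optimizing over $\lambda$ yields

$$\ell(\mathsf Q)\le\ell(\mathsf P)+\mu. \tag{8}$$

*Two experiments.* Suppose the lemma fails. Draw $\theta$ uniformly from a large ball. By a union bound, some fixed $S$ of size $t$ has its hull within distance $R$ of $\theta$ with probability at least $1/(d_*m^t)$.

Independently, let $g$ have uniform $\pm1$ coordinates in an eigenbasis of $\Sigma$. Put

$$A=\frac{K(1-\beta)}\beta,\qquad h=\frac{\sigma A}{\sqrt\tau}\Sigma g.$$

Then

$$\|\Sigma^{-1/2}h\|=\sigma A,\qquad\langle g,h\rangle=\sigma A\sqrt\tau,\qquad\|h\|^2\le\sigma^2\tau A^2/d_*.$$

Let $\mathsf Q$ be the law of $(\theta,g,X_S)$ when the protocol runs on $\theta$. Let $\mathsf P$ be the law when it runs on $\theta+h$. Applying (8) along $\lceil\sigma A/\Delta\rceil$ adjacent steps gives, for every event,

$$\ell(\mathsf Q)\le\ell(\mathsf P)+A+\mu. \tag{9}$$

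Let $\Pi$ project onto $\operatorname{span}\{X_k-\theta:k\in S\}$. We use the event

$$E=\{\|\Pi g\|\ge x\},\qquad x=\frac A{\sqrt{1-2\beta}}>\frac K\beta=A+K.$$

*The event under $\mathsf Q$.* Here $\Pi$ is independent of $g$ and has rank at most $t$. For a standard Gaussian vector $\xi$ and $0<s<1$,

$$\mathbb E e^{s\|\Pi g\|^2/2}=\mathbb E e^{\sqrt s\langle\Pi\xi,g\rangle}\le\mathbb E e^{s\|\Pi\xi\|^2/2}\le(1-s)^{-t/2}.$$

Markov's inequality with $s=1-t/x^2$ gives $\mathsf Q(E)\le e^{-(x-\sqrt t)^2/2}$. Thus $\ell(\mathsf Q)\ge x-\sqrt t$.

*The event under $\mathsf P$.* Put $\theta'=\theta+h$. As the ball grows, the law of $(\theta',g)$ approaches that of $(\theta,g)$ in total variation. Up to an arbitrarily small error, uniform in $S$, we may therefore take $\theta'$ uniform on the ball and $g$ independent of $(\theta',X_S)$.

Let $\theta'+y$ be the point of the hull nearest to $\theta'$. With probability at least $1/(d_*m^t)$ we have $\|y\|\le R$. Given such a $y$, symmetry and Chebyshev's inequality show that

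$$\langle g,y\rangle\ge0\quad\text{and}\quad\langle\Sigma g,y\rangle\le2\|\Sigma\|_{\rm op}R$$

hold together with probability at least $\frac12-\frac18$. In that case, since $K\ge2$ and $(A+K)^2/d_*=\beta$,

$$\|y+h\|^2\le\sigma^2\tau\Big(1-3\beta+\frac{4A+A^2}{d_*}\Big)\le\sigma^2\tau(1-2\beta).$$

The vector $y+h$ lies in the range of $\Pi$, and $\langle g,y+h\rangle\ge\sigma A\sqrt\tau$. Hence $E$ occurs. For a large enough ball, $\mathsf P(E)\ge1/(3d_*m^t)$.

Substituting both estimates in (9) gives $x\le A+K$, a contradiction. ∎

Since $1/d_*\le\beta^3\le\beta$, we also have

$$(1-1/d_*)(1-3\beta)\ge1-\delta. \tag{10}$$

### C.2 Reduction to signed weights

Call points $x_1,\dots,x_m$ with real weights $w$ *admissible* if

$$\operatorname{dist}\big(0,\operatorname{aff}\{x_k:k\in S\}\big)\ge1\ \ \text{for }1\le|S|\le t,\qquad\sum_kw_k=1,\qquad\sum_kw_kx_k=0.$$

Their gain and curvature factor are

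$$W=\|w\|_1,\qquad C=2\sup\Big\{f(0)-\sum_kw_kf(x_k):\operatorname{Lip}(\nabla f)\le1\Big\}.$$

**Lemma 2.** *$\mathcal E^*\ge(1-\delta)\inf(BC+\eta W)$, where the infimum is over admissible configurations.*

*Proof.* Take $\theta$ and the event of Lemma 1, and put $x_k=(X_k-\theta)/R$. Define

$$\phi(y)=\sup\{f(0):\operatorname{Lip}(\nabla f)\le LR^2,\ |f(x_k)-y_k|\le\eta\text{ for all }k\}.$$

Let $f$ be feasible for $y=0$, and let $v$ be a unit vector. The two maps $F=\pm f((\cdot-\theta)/R)v$, with residuals $\mp f(x_k)v$, both produce all-zero replies. The output is the same for both. So the worst-case error on this realization is at least $\phi(0)$.

Suppose $\phi(0)<\infty$. The function $\phi$ is concave on a symmetric convex domain. It is finite there because $\phi(y)+\phi(-y)\le2\phi(0)$. Since $0$ is a relative interior point, $\phi$ has a supergradient $w$ at $0$. Taking $y_k=f(x_k)-\eta\operatorname{sign}w_k$ shows that

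$$\phi(0)\ge f(0)-\sum_kw_kf(x_k)+\eta\|w\|_1$$

whenever $\operatorname{Lip}(\nabla f)\le LR^2$. Affine choices of $f$ force $\sum w_k=1$ and $\sum w_kx_k=0$. The configuration is therefore admissible, and

$$\phi(0)\ge\tfrac12LR^2C+\eta W\ge(1-3\beta)(BC+\eta W).$$

Take expectations and use (10). ∎

*Proof of Proposition 3.* Take $\theta$ from Lemma 1, and write $\varrho$ for the distance to $\theta$. Let $f$ equal $R^2/4-\varrho^2/2$ for $\varrho\le R/2$, equal $(R-\varrho)^2/2$ for $R/2\le\varrho\le R$, and vanish elsewhere. Its gradient is $1$-Lipschitz.

On the event of Lemma 1, the two fixed instances $F=\pm(Lf+\eta)v$, $r_k=\mp\eta v$ both produce zero replies. Their errors then average at least $LR^2/4+\eta$. Apply (10). ∎

## D Curvature and Gain of Admissible Configurations

Fix an admissible configuration. Let $P$ and $N$ index its positive and negative weights, and put $b=\sum_N|w_k|$, so that $W=1+2b$. Quadratic test functions give

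$$C\ge\|M\|_*,\qquad M=\sum_kw_kx_kx_k^\top, \tag{11}$$

where $\|\cdot\|_*$ is the nuclear norm.

### D.1 The curvature floor

**Lemma 3.** *Always $C\ge\frac12$. If $t\ge2$, then $C\ge1$.*

*Proof.* We use a convex-envelope interpolant of the kind in Azagra et al. (2018). With $a$ ranging over probability vectors and $\bar x_a=\sum a_kx_k$, let

$$f(x)=\frac14\min_a\Big[\sum_ka_k\|x-x_k\|^2+\|x-\bar x_a\|^2\Big].$$

Expanding the squares gives

$$f(x)+\tfrac12\|x\|^2=\min_a\Big[\|x-\tfrac12\bar x_a\|^2+\tfrac14\sum_ka_k\|x_k\|^2\Big].$$

The right side is a Moreau envelope of a closed convex function. Hence $\nabla f(x)=x-2\operatorname{prox}(x)$ for a proximal map. This gradient is $1$-Lipschitz, because proximal maps are firmly nonexpansive.

We have $f(x_k)=0$ and $f(0)\ge\frac14$. For $t\ge2$,

$$f(0)=\frac12\min_a\sum_{i,j}a_ia_j\Big\|\frac{x_i+x_j}2\Big\|^2\ge\frac12.\qquad∎$$

Lemmas 2 and 3 prove the lower bound in Theorem 3(b).

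### D.2 The curvature–gain product

**Lemma 4.** *$CW\ge\Gamma/32$.*

*Proof.* Theorem 3.1 of Bołbotowski & Bouchitté (2025) states that probability measures $\nu_1,\nu_2$ on $\mathbb R^d$ with finite second moments satisfy

$$\tfrac14\mathcal W_2(\nu_1,\nu_2)^2\le\sup\Big\{\int f\,d(\nu_1-\nu_2):\operatorname{Lip}(\nabla f)\le1\Big\},$$

where $\mathcal W_2$ is the quadratic Wasserstein distance.

Put $x_0=0$. Consider the measure with mass $1$ at $x_0$ and mass $|w_i|$ at $x_i$ for $i\in N$, and the measure with mass $w_k$ at $x_k$ for $k\in P$. Both have total mass $1+b$. After normalization, the theorem gives a coupling $\pi$ on $(N\cup\{0\})\times P$ with $\sum\pi_{ik}\|x_k-x_i\|^2\le2C$. Its *length* $\Lambda=\sum\pi_{ik}\|x_k-x_i\|$ satisfies

$$\Lambda^2\le2(1+b)C\le2WC.$$

It suffices to show $\Lambda^2\ge\Gamma/16$. For $t=1$ this follows from $\Lambda\ge1=\Gamma$, so assume $t\ge2$.

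For any array $\nu$ on the same index set, define the quadratic form

$$Q(\nu)=\Big\|\sum_{i,k}\nu_{ik}(x_k-x_i)\Big\|^2-\Big(\sum_k\nu_{0k}\Big)^2.$$

Then $Q(\pi)=-1$. The vector in the first term is a combination of $x_1,\dots,x_m$ whose coefficients sum to $\sum_k\nu_{0k}$. Admissibility therefore gives $Q(\nu)\ge0$ whenever $\nu$ touches at most $t$ indices of $[m]$.

Delete the entries of $\pi$ with $x_i=x_k$. They have $i\ne0$, so this changes neither $Q$ nor the length.

We now remove indices while keeping the length equal to $\Lambda$. Suppose the current array $\nu\ge0$ touches $n>t$ indices of $[m]$. One of $P,N$ contains at least $\lceil n/2\rceil\ge2$ of them. The *stars* of these indices, meaning their rows or columns, are disjoint. So the two shortest stars have positive lengths $a,a'$ with $a+a'\le4\Lambda/n$.

Write these stars as $a\omega$ and $a'\omega'$, where $\omega,\omega'$ have length one. Replace their sum by $(a+a')\omega$ with probability $a/(a+a')$, and by $(a+a')\omega'$ otherwise. This pivotal step preserves the length and the mean of the array, and it removes at least one index. The expected increase in $Q$ is

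$$aa'\,Q(\omega-\omega')\le4aa'\le16\Lambda^2/n^2.$$

Choose an outcome with at most this increase, and repeat until at most $t$ indices remain. Then

$$1\le16\Lambda^2\sum_{n=t+1}^m\frac1{n^2}\le16\Lambda^2\Big(\frac1t-\frac1m\Big)\le\frac{16\Lambda^2}\Gamma.\qquad∎$$

*Lower bound in Theorem 3(a).* Put $T=BC+\eta W$. Lemma 3 and $W\ge1$ give $B+\eta\le2T$. Lemma 4 gives $T\ge2\sqrt{B\eta CW}\ge\sqrt{\Gamma B\eta/8}$. Hence

$$B+\eta+\sqrt{\Gamma B\eta}\le(2+\sqrt8)T\le5T.$$

Apply Lemma 2. ∎

### D.3 The maximal threshold

*Lower bound in Theorem 3(c).* Let $m=t+1$. No weight is zero, since otherwise $0$ would lie in the affine hull of $t$ points. The points are affinely independent, since adding a multiple of an affine dependence to $w$ would create a zero weight. So they span a $t$-dimensional space, in which we now work.

Write their barycentric coordinates as $x\mapsto w_k(1+\langle a_k,x\rangle)$. The hyperplane through the facet opposite $x_k$ has distance $1/\|a_k\|$ from $0$, so $\|a_k\|\le1$. The barycentric identities give

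$$\sum_kw_ka_k=0,\qquad\sum_kw_kx_ka_k^\top=I,\qquad Ma_k=x_k.$$

Therefore $M^{-1}=\sum_kw_ka_ka_k^\top$. If all weights are positive, then $\operatorname{tr}M^{-1}\le1$, and so $C\ge\operatorname{tr}M\ge t^2$.

Otherwise let $q=|N|\in\{1,\dots,t\}$. Let $\bar a_\pm$ be the $|w|$-weighted means of the $a_k$ in the two groups, so that $(1+b)\bar a_+=b\bar a_-$. Let $A_\pm=\sum|w_k|(a_k-\bar a_\pm)(a_k-\bar a_\pm)^\top$, summed over the corresponding group. Then

$$M^{-1}=A_+-A_--\frac b{1+b}\bar a_-\bar a_-^\top.$$

Put $s=\frac b{1+b}\|\bar a_-\|^2$. The three matrices on the right have ranks at most $t-q$, $q-1$ and $1$. Their traces are at most $1+b-bs$, $b-(1+b)s$ and $s$.

Decomposing each of them gives $M^{-1}=\sum_{i=1}^t\pm v_iv_i^\top$. Since this matrix is invertible, the $v_i$ form a basis. In particular $s>0$, and $s<b/(1+b)$ unless $q=1$.

By Sylvester's law, $M^{-1}$ has $t-q$ positive and $q$ negative eigenvalues. Let $G_+$ be the Gram matrix of the $v_i$ with positive sign. By Weyl monotonicity, the positive eigenvalues of $M^{-1}$ are bounded, in order, by those of $G_+$. Their reciprocals thus sum to at least $\operatorname{tr}G_+^{-1}\ge\sum_i1/(G_+)_{ii}$. The same argument applies to the negative eigenvalues. Cauchy–Schwarz within each of the three blocks now gives

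$$\|M\|_*\ge\sum_{i=1}^t\|v_i\|^{-2}\ge H_t(q,b,s).$$

The endpoint $q=1$, $s=b/(1+b)$ is a limit of the allowed range. Combine this with (11) and Lemma 2. ∎

### D.4 Volume sampling

Let $X$ be the matrix with rows $\sqrt{|w_k|}\,x_k^\top$. Put $G=XX^\top$, $\xi=(\sqrt{|w_k|})_k$ and $J=\operatorname{diag}(\operatorname{sign}w_k)$, with sign $+1$ for zero weights. Then

$$M=X^\top JX,\qquad X^\top J\xi=0,\qquad\|\xi\|^2=W,\qquad\xi^\top J\xi=1.$$

Let $g_1\ge\dots\ge g_m=0$ be the eigenvalues of $G$. Write $e_j$ for their elementary symmetric polynomials, and $e_j^{(i)}$ for those with $g_i$ omitted. If $G$ has rank $j$, then $0$ lies in the affine hull of $j+1$ of the points. So $j\ge t$, and $\rho=e_t/e_{t-1}$ is positive.

**Lemma 5.** *We have*

$$\xi^\top(G+\rho I)^{-1}\xi\le1,\qquad\sum_{i=1}^{m-1}\frac\rho{g_i+\rho}\le m-t.$$

*Proof.* For $|S|=t$, let $v_S$ be the Gram determinant of the differences between one point of $S$ and the others. Let $d_S\ge1$ be the distance of their affine hull from $0$. The vectors $x_k$, $k\in S$, have Gram determinant $d_S^2v_S$. The lifted vectors $(x_k,1)$ have Gram determinant $(d_S^2+1)v_S$.

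Multiply by $\prod_{k\in S}|w_k|$ and sum over $S$. With $\hat\xi_i$ the coordinates of $\xi$ in an eigenbasis of $G$, we get

$$\sum_i\hat\xi_i^2e^{(i)}_{t-1}=e_t(G+\xi\xi^\top)-e_t(G)\le e_t. \tag{12}$$

Since $e_j=e_j^{(i)}+g_ie_{j-1}^{(i)}$, Newton's inequalities imply $e_t^{(i)}\le\rho\,e_{t-1}^{(i)}$ and $e_{t-1}^{(i)}\ge\rho\,e_{t-2}^{(i)}$, where $e_{-1}^{(i)}=0$. Hence

$$e_t\le(g_i+\rho)e_{t-1}^{(i)},\qquad e_{t-1}\ge(g_i+\rho)e_{t-2}^{(i)}.$$

The first inequality and (12) give the first claim. The second inequality and the identity $(t-1)e_{t-1}=\sum_ig_ie_{t-2}^{(i)}$ give $\sum_ig_i/(g_i+\rho)\ge t-1$, which is the second claim. ∎

*Proof of Proposition 2.* Work on the event of Lemma 1, with $x_k=(X_k-\theta)/R$. Affine maps make the worst-case error infinite unless the protocol's weights are admissible.

If they are admissible, then $w\ge0$ gives $G\xi=0$ and $\|\xi\|=1$. Lemma 5 then gives $\rho\ge1$. Newton's inequalities for $g_1,\dots,g_{m-1}$ give $\rho\le e_1/\Gamma$, so $\operatorname{tr}M=e_1\ge\Gamma$.

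For a unit vector $v$, the instance $F=\frac L2\|\cdot-\theta\|^2v$, $r_k=\eta v$ has error at least $\frac12LR^2\Gamma+\eta$. Apply (10). ∎

### D.5 Large coalitions

*Lower bound in Theorem 3(d).* By adjusting the implied constant, we may assume $t\ge21$. Then $t\ge3m/4$ gives

$$\varepsilon:=\frac{m-t}{m-4}\le1-\frac1{\sqrt2},\qquad\Gamma':=\frac{(m-4)(t-4)}{m-t}\ge\Big(1-\frac7t\Big)\Gamma.$$

We bound $M$ along one direction and on its orthogonal complement.

*One direction.* The ridge identity states that $\xi^\top(G+\rho I)^{-1}\xi=\min_h\big(\|h\|^2+\|\xi-Xh\|^2/\rho\big)$. By Lemma 5, there are $h$ and $y=\xi-Xh$ with

$$\|h\|^2+\|y\|^2/\rho\le1. \tag{13}$$

Since $\xi^\top Jy=1$, we have

$$\|y\|^2\ge1/W,\qquad|h^\top Mh|=|y^\top Jy-1|\ge1-\rho. \tag{14}$$

Write $h=\|h\|\hat h$ with $\hat h$ a unit vector. Put $X'=X(I-\hat h\hat h^\top)$, $C_0=|\hat h^\top M\hat h|$ and $C_1=\|X'^\top JX'\|_*$. Removing off-diagonal blocks does not increase the nuclear norm, so $C\ge C_0+C_1$.

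*The complement.* Let $\rho a_1\ge\dots\ge\rho a_m$ be the eigenvalues of $G'=X'X'^\top$. This matrix is $G$ minus a positive semidefinite matrix of rank at most one. Interlacing gives $\rho a_i\ge g_{i+1}$, so Lemma 5 yields

$$\sum_{i\le m-2}\frac1{1+a_i}\le m-t. \tag{15}$$

The symmetric matrices $X'^\top JX'$ and $G'^{1/2}JG'^{1/2}$ have the same nonzero eigenvalues. Writing $J_{ij}$ for the entries of $J$ in an eigenbasis of $G'$, we obtain

$$C_1\ge\operatorname{tr}\big(G'^{1/2}JG'^{1/2}J\big)=\rho\sum_{i,j}J_{ij}^2\sqrt{a_ia_j}. \tag{16}$$

We claim that for all $a,a'\ge0$,

$$\frac12\Big(\frac1{1+a}+\frac1{1+a'}\Big)+\varepsilon^2\sqrt{aa'}\ge2\varepsilon-\varepsilon^2. \tag{17}$$

Put $k=\sqrt{aa'}$. The first term equals $\frac{2+a+a'}{2(1+a+a'+k^2)}$. If $k\le1$, it is at least $\frac12\ge2\varepsilon-\varepsilon^2$. If $k\ge1$, it is nondecreasing in $a+a'\ge2k$, so it is at least $1/(1+k)$. Then (17) follows from $1/(1+k)+\varepsilon^2(1+k)\ge2\varepsilon$.

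The array $(J_{ij}^2)$ is symmetric and doubly stochastic, so its entries with $i,j\le m-2$ sum to at least $m-4$. Sum (17) with these weights and use (15) and (16):

$$m-t+\varepsilon^2C_1/\rho\ge(m-4)(2\varepsilon-\varepsilon^2).$$

By the choice of $\varepsilon$, this says $C_1\ge\rho\Gamma'$. In particular $\rho\le C/\Gamma'$.

*Combining the two bounds.* Cauchy–Schwarz with (13) and (14) gives

$$\sqrt C\ge\|h\|\sqrt{C_0}+\|y\|\sqrt{C_1/\rho}\ge1-\sqrt{C/\Gamma'}+\sqrt{\Gamma'/W}.$$

Since $\Gamma'\ge(1-7/t)\Gamma$ and $\Gamma\ge t$, it follows that

$$C\ge\left(\frac{1+\sqrt{\Gamma'/W}}{1+\Gamma'^{-1/2}}\right)^2\ge\big(1-O(t^{-1/2})\big)\Big(1+\sqrt{\Gamma/W}\Big)^2.$$

Lemma 2 completes the proof. ∎
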